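# Divergences and Risks from Small Subexperiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A multidistribution $f$-divergence measures the joint similarity of $k$ distributions and corresponds to the Bayes risk of a $k$-class decision problem. We determine how many of the distributions must be compared at a time in order to know it. Suppose all Bayes risks involving at most $r$ classes are known to within $\delta\le k^{-7}$. They fix the Bayes risk of every bounded $m$-action problem to a given accuracy precisely when $r$ is at least of order

$$\min\Big\{k,\ \sqrt{k\log m}+\frac{k\log m}{\log(1/\delta)}\Big\}.$$

For symmetric bounded losses the order is $\sqrt k+k/\log(1/\delta)$, however many actions there are. When $r=o(\sqrt k)$, exact knowledge of the subproblems leaves a worst-case uncertainty of $(1+o(1))\log(k/r^2)$ in the mutual information. The upper bounds come from an approximate representation of $k$-class Bayes risks as signed sums of $r$-class Bayes risks.

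**Keywords:** $f$-divergence, Bayes risk, comparison of experiments, subexperiments, mutual information, approximate inclusion–exclusion.

## 1. Introduction

Problems with many classes are usually studied a few classes at a time. Minimax bounds are built from divergences between pairs of hypotheses, multiclass classifiers are assembled from binary ones, and contrastive methods measure information by classifying among a short list of candidates (van den Oord et al., 2018). The alternative is to compare all the distributions at once, using a multidistribution $f$-divergence (Györfi and Nemetz, 1978).

García-García and Williamson (2012) showed that these divergences are multiclass Bayes risks in another parametrisation; see also Duchi et al. (2018) and Williamson and Cranko (2024). Among the extensions they proposed were the representation of general divergences through simple ones and the approximate comparison of multiclass experiments. We take "simple" to mean "involving few classes", and ask: *how much of the joint similarity of $k$ distributions is fixed by the joint similarities of $r$ of them at a time?*

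The answer is a threshold, which can lie far below $k$. If two experiments have the same $r$-class divergences, their Bayes risks for any $m$-action loss with values in $[0,1]$ differ by $O(\sqrt{k\log m}/r)$. For symmetric losses they differ by $O(\sqrt k/r)$. Nothing is assumed about the distributions or the prior. We prove that both thresholds are optimal, and we find how they move when the $r$-class divergences agree only approximately.

The classical result on subexperiments is qualitative. In a dominated family, a statistic that is sufficient for every pair is sufficient (Halmos and Savage, 1949). Two unrelated experiments, however, can agree on every pair without being equivalent; see Torgersen (1991) for the general theory.

The closest quantitative work concerns particular functionals. Linial and Nisan (1990) found that the probability of a union of $k$ events is approximately determined by the $r$-wise intersections when $r$ passes $\sqrt k$. A maximum is the length of a union of intervals, so this settles the 0–1 loss when $\delta=0$. Bogdanov et al. (2016) related such questions to the approximate degree of Boolean functions, and Huang and Viola (2022) treated inexact agreement for symmetric Boolean functions. Chierichetti et al. (2024) found a $\sqrt k$ threshold for predicting the winner of a random ranking from small slates. Zheng et al. (2018) studied the extrapolation of classification accuracy to more classes. We know of no earlier threshold for general losses or for mutual information.

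Several tools are borrowed. Our extrapolation weights are smoothed Good–Toulmin weights (Orlitsky et al., 2016), with a smoothing distribution chosen for the present purpose. The order $\sqrt{kn}$ that underlies the upper bounds was suggested by the quantum query cost of drawing $n$ samples (Hamoudi, 2022). The lower bounds use interpolation at quadratically spaced nodes, as in Špalek (2008), and products of dual polynomials, as in Sherstov (2012).

We define closeness of subexperiments and state the threshold in §2. We then prove an extrapolation formula (§3), derive the representation (§4), establish matching bounds (§5), and treat particular divergences (§6). Concluding remarks are in §7. Appendix A proves four lemmas, and Appendix B gives two further lower-bound examples.

The main obstacle is that a subexperiment reveals likelihood ratios only among its own classes, and so hides the normalisation of the posterior. We deal with this by letting the classes race at rates proportional to their posterior weights. Deleting classes leaves a race of the same kind, and the start of the full race can be recovered from a thinned one.

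Logarithms are natural. We write $[k]=\{1,\dots,k\}$, $\Delta^k$ for the simplex, $|x|=\sum_i x_i$ for nonnegative vectors, and $\|\sigma\|$ for the total variation norm of a signed measure. The unit mass at $w$ is $\langle w\rangle$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

## 2. Experiments and their Subexperiments

An *experiment* $E=(P_1,\dots,P_k)$ consists of probability measures on a common space. A prior $\pi\in\Delta^k$ and an observation $\omega$ give a posterior $\eta(\omega)\in\Delta^k$. Unless stated otherwise, a *loss* is a function $\ell\colon[k]\times\mathcal A\to[0,1]$, with any action set $\mathcal A$. Its point-wise Bayes risk and Bayes risk are

$$\underline L_\ell(\eta)=\inf_{a\in\mathcal A}\sum_i\eta_i\ell(i,a),\qquad \underline{\mathbb L}_\ell(\pi,E)=\mathbb E\,\underline L_\ell(\eta(\omega)).$$

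The statistical information $\underline L_\ell(\pi)-\underline{\mathbb L}_\ell(\pi,E)$ is a multidistribution $f$-divergence (García-García and Williamson, 2012, Theorem 3). Comparing the Bayes risks of two experiments is therefore the same as comparing these divergences. We call $\ell$ *symmetric* if $\underline L_\ell$ is invariant under permutations of the coordinates.

For $S\subseteq[k]$, let $\eta(S)=\sum_{i\in S}\eta_i$ and let $\eta_S$ be $\eta$ conditioned on $S$. Writing out the densities shows that

$$\mathbb E\big[\eta(S)\,\underline L_\ell(\eta_S)\big]=\pi(S)\,\underline{\mathbb L}_\ell(\pi_S,E), \tag{1}$$

where a term of weight zero is read as zero.

Two experiments $E,\tilde E$ are *$(r,\delta)$-close* if

$$|\underline{\mathbb L}_\ell(\pi,E)-\underline{\mathbb L}_\ell(\pi,\tilde E)|\le\delta$$

for every loss and every prior supported on at most $r$ classes. In other words, their $r$-class subexperiments are within Le Cam distance $\delta$. For $\delta=0$, all $f$-divergences among at most $r$ of the distributions agree.

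Throughout, $k\ge2$, $1\le r\le k$ and $0\le\delta\le k^{-7}$. Our bounds depend on these parameters through

$$\beta=\min\{r,\log(1/\delta)\},\qquad \nu=\frac{r\beta}{k}.$$

Note that $1\le\beta\le r$ and $\nu\le\beta$. When $\delta=0$ we have $\nu=r^2/k$.

Let $\Gamma_m$ be the supremum of $|\underline{\mathbb L}_\ell(\pi,E)-\underline{\mathbb L}_\ell(\pi,\tilde E)|$ over $(r,\delta)$-close pairs, *all* priors, and losses with at most $m\ge2$ actions. Define $\Gamma_{\rm sym}$ in the same way using symmetric losses. Let $r_m(\varepsilon)$ and $r_{\rm sym}(\varepsilon)$ be the least $r$ for which the respective supremum is at most $\varepsilon$.

**Theorem 1** *Let $0<\varepsilon<1$, $\delta\le\min\{k^{-7},\varepsilon\}$ and $m>1/(1-\varepsilon)$. Up to factors depending only on $\varepsilon$,*

$$\boxed{r_m(\varepsilon)\asymp\min\Big\{k,\ \sqrt{k\log m}+\frac{k\log m}{\log(1/\delta)}\Big\},\qquad r_{\rm sym}(\varepsilon)\asymp\sqrt k+\frac{k}{\log(1/\delta)}.}$$

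For $\varepsilon<1/2$ this covers every $m\ge2$. The orders are the same for $\varepsilon$ near $0$ and near $1$. Thus a constant factor in $r$ separates an accurate value of the risk from almost no knowledge of it. The proof is completed in §5.3.

## 3. Races and their Extrapolation

Given a nonzero $x\in\mathbb R_+^k$, run independent Poisson processes with rates $x_1,\dots,x_k$. Let $Y_j$ be the class of the $j$th arrival and $\tau_j$ its time. The $Y_j$ are independent with law $x/|x|$, and $|x|\tau_n$ is a sum of $n$ independent standard exponentials. The *record* of the first $n$ arrivals is $(Y_j,x_{Y_j},\tau_j)_{j\le n}$.

An *$n$-arrival estimator* is a measurable function $g$ of this record with $|g|\le16^n$. It has *bias at most $\alpha$* for $\ell$ if

$$|\mathbb E_x\,g-\underline L_\ell(x/|x|)|\le\alpha\qquad\text{for all }x\ne0.$$

We will recover $\mathbb E_x g$ from a random subset of the classes, using the following weights.

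**Lemma 2** *For each $n\ge1$ there is a random integer $Z\ge0$ with $\Pr(Z\ge u)\le(175n)^u/u!$ such that the numbers $\chi_w=\sum_{u=0}^w(-1)^u\binom wu\Pr(Z\ge u)$ satisfy*

$$\chi_0=1,\qquad \sum_{w\ge1}\binom{w+n+1}{n}|\chi_w|\le64^{-n}.$$

**Lemma 3** *Let $S$ contain each class independently with probability $p\in(0,1/2]$. For every $n$-arrival estimator $g$ there are functions $\Phi_S(x)$, depending only on the coordinates in $S$, such that*

$$|\Phi_S|\le e^{360n/p},\qquad |\mathbb E_x\,g-\mathbb E_S\Phi_S(x)|\le4^{-n}\quad\text{for all }x\neq0.$$

**Proof** Fix a realisation of the race. Call a nonempty set $T$ of classes with positive rates *admissible* if each of its members occurs among the first $n$ arrivals from $T$. Let $g_T$ be the value of $g$ on the record of those $n$ arrivals. Let $V_T$ be the set of classes outside $T$ that arrive before the last of them.

Exactly one admissible set has $V_T=\emptyset$, namely $\{Y_1,\dots,Y_n\}$. Its $g_T$ is the value of $g$ on the full race. If $|T|=s$ and $|V_T|=w$, then $T\cup V_T$ consists of the first $s+w$ classes to arrive. The number of admissible sets with $|V_T|=w$ is therefore at most

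$$\sum_{s=1}^n\binom{s+w}{s}\le\binom{w+n+1}{n}. \tag{2}$$

Put $a(u)=(1-1/p)^u\Pr(Z\ge u)$ and define

$$\Phi_S(x)=\mathbb E_x\sum_{\substack{T\subseteq S\\ T\text{ admissible}}}p^{-|T|}\,a(|V_T\cap S|)\,g_T.$$

The sum involves only the processes in $S$. Applying (2) to the race among those processes gives

$$|\Phi_S|\le\Big(\frac{16}p\Big)^n\sum_{u\ge0}2^{u+n+1}\frac{(175n/p)^u}{u!}\le e^{360n/p}.$$

Now average over $S$ with the race fixed. The event $T\subseteq S$ has probability $p^{|T|}$ and is independent of $V_T\cap S$. Also $\mathbb E\,a(\mathrm{Bin}(w,p))=(1-p)^w\chi_w$. Hence

$$\mathbb E_S\Phi_S(x)=\mathbb E_x\sum_{T\text{ admissible}}(1-p)^{|V_T|}\chi_{|V_T|}\,g_T.$$

The set with $V_T=\emptyset$ contributes $\mathbb E_xg$. By (2) and Lemma 2, the others contribute at most $16^n64^{-n}$ in absolute value. ■

## 4. Relating $k$-Class and $r$-Class Bayes Risks

The functions $\Phi_S$ need not be convex or scale invariant, so they are not yet Bayes risks. We will evaluate them on counts of posterior samples and then use the following lemma.

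**Lemma 4** *Let $|U|\le r$ and $h\colon U^M\to[-1,1]$. There are losses $\ell^+,\ell^-$ such that, for every distribution $\eta$ on $U$,*

$$\mathbb E_{\eta^{\otimes M}}h=12M^2r\,\big(\underline L_{\ell^+}(\eta)-\underline L_{\ell^-}(\eta)\big).$$

**Theorem 5** *There is an absolute constant $C_1$ with the following property. Suppose $1\le n\le r^2/(C_1k)$ and $\ell$ has an $n$-arrival estimator with bias at most $\alpha$. Then there are finitely many sets $S_j$ of at most $r$ classes, losses $\ell_j$ and real weights $a_j$, with $\sum_j|a_j|\le k^6e^{C_1nk/r}$, such that for every experiment and prior*

$$\boxed{\Big|\underline{\mathbb L}_\ell(\pi,E)-\sum_ja_j\,\pi(S_j)\,\underline{\mathbb L}_{\ell_j}(\pi_{S_j},E)\Big|\le\alpha+4^{1-n}.} \tag{3}$$

**Proof** By (1) it suffices to approximate $\underline L_\ell(\eta)$ uniformly by $\sum_ja_j\eta(S_j)\underline L_{\ell_j}(\eta_{S_j})$. Set

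$$p=\frac r{2k},\qquad B=e^{720nk/r},\qquad K=16^nk,\qquad M=\lceil4^nBkK\rceil.$$

*Passing to counts.* Draw $I_1,I_2,\dots$ independently from $\eta$, stopping when the class $I_1$ has appeared $K$ times. Let $X$ be the vector of counts, so $|X|\ge K$. Empirical frequencies form a reverse martingale. Doob's $L^2$ inequality, applied to each coordinate, gives

$$\mathbb E\big\|X/|X|-\eta\big\|_1\le\sum_i2\sqrt{\eta_i/K}\le2\cdot4^{-n}.$$

The function $\underline L_\ell$ is $\frac12$-Lipschitz in this norm. So $\underline L_\ell(\eta)$ is within $4^{-n}$ of $\mathbb E\,\underline L_\ell(X/|X|)$.

*Passing to subsets.* Apply Lemma 3 at $x=X$. It replaces the last expectation by $\mathbb E_S\mathbb E\,\Phi_S(X)$ at a cost of $\alpha+4^{-n}$. By Chernoff's bound, discarding the sets with $|S|\ge r$ costs at most $Be^{-r/6}$. Since $r\ge C_1nk/r$, this is at most $4^{-n}$ for large $C_1$.

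*Passing to Bayes risks.* Fix a remaining set $S$ and a class $i$, and put $U=S\cup\{i\}$. When $I_1=i$, the counts in $S$ are determined by the subsequence of draws lying in $U$. Given $I_1\in U$, this subsequence is an independent sample from $\eta_U$. Therefore

$$\mathbb E_\eta\big[\mathbf 1\{I_1=i\}\Phi_S(X)\big]=\eta(U)\,\mathbb E_{\eta_U}\big[\mathbf 1\{I_1=i\}\Phi_S(X)\big]. \tag{4}$$

On the right, replace the integrand by zero if $i$ appears fewer than $K$ times in the first $M$ draws. By exchangeability, the probability that this happens and $I_1=i$ is at most $K/M$. Summed over $i$, the cost is at most $BkK/M\le4^{-n}$.

The new integrand is a function of $M$ draws and is bounded by $B$. Lemma 4 expresses its mean as a difference of two point-wise Bayes risks on $U$, each with weight $12BM^2r$. Summing (4) over $i$ and averaging over $S$ gives the representation. Its total weight is at most $24krBM^2\le k^6e^{C_1nk/r}$ for large $C_1$. ■

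The sets, losses and weights in (3) depend on neither the prior nor the experiment. Subtracting (3) from its instance for an uninformative experiment expresses a $k$-distribution divergence as a signed sum of $r$-distribution divergences, with twice the error.

**Corollary 6** *There is an absolute $c_0>0$ such that the following holds. If $n=\lfloor c_0\nu\rfloor\ge1$ and $\ell$ has an $n$-arrival estimator with bias at most $\alpha$, then all $(r,\delta)$-close experiments satisfy*

$$|\underline{\mathbb L}_\ell(\pi,E)-\underline{\mathbb L}_\ell(\pi,\tilde E)|\le2\alpha+9\cdot4^{-n}\qquad\text{for all }\pi.$$

**Proof** Take $c_0=1/(7C_1+14)$. Theorem 5 applies because $\nu\le r^2/k$. The sums in (3) for the two experiments differ by at most $k^6\delta e^{C_1nk/r}$. Since $k^6\delta\le\delta^{1/7}\le e^{-\beta/7}$ and $\beta\ge nk/(c_0r)$, this is at most $4^{-n}$. ■

## 5. Approximate Comparison of Experiments

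### 5.1. Upper bounds

Each estimator of the point-wise Bayes risk now gives a comparison theorem.

**Theorem 7** *We have*

$$\Gamma_m\le C\sqrt{\frac{\log m}{\nu}},\qquad \Gamma_m\le\frac{C_m}{\nu},\qquad \Gamma_{\rm sym}\le\frac{C}{\sqrt\nu}.$$

**Proof** The bounds are trivial if $c_0\nu<1$. Otherwise, by Corollary 6, it suffices to find $n$-arrival estimators with the corresponding biases.

*First bound.* Take $g=\min_a\frac1n\sum_j\ell(Y_j,a)$. By Hoeffding's maximal inequality its bias is at most $\sqrt{\log m/(2n)}$.

*Second bound.* Jackson's theorem approximates a Lipschitz function on $[0,1]^m$ to within $C_m/n$ by a polynomial of degree $n$. Apply it to the minimum of the coordinates, and substitute the $m$ expected losses. This gives a polynomial $G$ of degree at most $n$ within $\min\{1,C_m/n\}$ of $\underline L_\ell$ on $\Delta^k$.

Make $G$ homogeneous of degree $n$ by multiplying its terms by powers of $|\eta|$. Polarisation gives $G(\eta)=\mathbb E_{\eta^{\otimes n}}g$, where

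$$g(y_1,\dots,y_n)=\frac1{n!}\sum_{J\subseteq[n]}(-1)^{n-|J|}\,G\Big(\sum_{j\in J}\mathbf e_{y_j}\Big).$$

Since $|G|\le2$ on the simplex, $|g|\le2^{n+1}n^n/n!\le16^n$.

*Third bound.* Let $T_j(\eta)$ be the sum of the $j$ largest coordinates of $\eta$. For a symmetric loss we may add all permutations of the loss vectors without changing $\underline L_\ell$. Sort each loss vector as $a_1\le\dots\le a_k$. The rearrangement inequality gives

$$\underline L_\ell(\eta)=\inf_a\Big[a_k-\sum_{j<k}(a_{j+1}-a_j)T_j(\eta)\Big].$$

Moreover,

$$T_j(\eta)=\inf_{s\ge0}\,[\,js+F(s)\,],\qquad F(s)=\sum_i(\eta_i-s)_+=\mathbb E\,(1-s/\eta_{Y_1})_+.$$

Thus $\underline L_\ell(\eta)$ is a $1$-Lipschitz function of $F$ in the supremum norm. Define $g\in[0,1]$ by substituting

$$\hat F(s)=\frac1n\sum_{j=1}^n\Big(1-\frac{ns}{x_{Y_j}\tau_n}\Big)_+$$

for $F$. With $\eta=x/|x|$ we have $x_{Y_j}\tau_n/n=\Xi\,\eta_{Y_j}$, where $\Xi=|x|\tau_n/n$ has mean $1$ and variance $1/n$. Replacing $\Xi$ by $1$ changes $\hat F$ uniformly by at most $|\Xi-1|$.

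The map $y\mapsto(1-s/y)_+$ is monotone with values in $[0,1]$. So the remaining error is at most the Kolmogorov distance between the law of $\eta_{Y_1}$ and its empirical version. This distance exceeds $t$ with probability at most $2e^{-2nt^2}$ (Massart, 1990). The bias is therefore at most $3/\sqrt n$. ■

Equivalence of subexperiments is preserved by independent repetition. For $\delta=0$, Theorem 7 therefore also holds for any number of observations, with the same constants.

### 5.2. Lower bounds

Our examples are *list experiments*. A finite measure $\mu$ on subsets of $[k]$, with all $q_i=\mu\{A:i\in A\}$ positive, defines

$$P_i(A)=\mu(A)\mathbf 1\{i\in A\}/q_i.$$

Under the prior $\pi_i\propto q_i$, the posterior is uniform on the observed list $A$. For a prior supported on $S$, the statistic $A\cap S$ is sufficient. Two list experiments are therefore $(r,\delta)$-close if, whenever $i\in S$ and $|S|\le r$, the two laws of $A\cap S$ under class $i$ differ by at most $\delta$ in norm.

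The next lemma hides the size of a list from anyone who sees only a small part of it.

**Lemma 8** *Let $K\ge36$ and $d\ge1$ be integers. There is a signed measure $\kappa$ on $\{0\}\cup\{K,\dots,2Kd^2\}$ with total mass zero and*

$$\|\kappa\|\le36/K,\qquad\int w\,d|\kappa|\le18,$$

*such that $\psi=\langle1\rangle-\langle0\rangle-\kappa$ has the following property. Let $W\ge1$ and $b\ge2WKd^2$ be integers, and spread each mass $\psi(w)$ uniformly over the subsets of $[b]$ of size $Ww$. The marginal on any $t$ elements is zero if $t\le d$. It has norm at most $3e^{-d}$ if $30WKdt\le b$.*

Products of these measures turn an example with $N$ labels into one with $k$ classes, by splitting each label into many classes.

**Lemma 9** *Let $2\le D\le N$, $0<\theta\le1/2$ and $Q=200N/(\theta D)$. Let $\mu,\tilde\mu$ be probability measures on $\{0,1\}^N$ that agree on all polynomials of degree less than $D$, and suppose $\bar x=\int|x|\,d\mu\ge1$. For an $m$-action loss on $N$ labels put*

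$$\Lambda(x)=\min_a\sum_jx_j\ell(j,a),\qquad\gamma=\frac1{\bar x}\Big|\int\Lambda\,d(\mu-\tilde\mu)\Big|.$$

*Then $\Gamma_m\ge\gamma-3\theta^D$, provided that*

$$Q^9\,(D+2r+\nu k/D)\le k. \tag{5}$$

**Theorem 10**

*(a) For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that $\Gamma_m>\varepsilon$ whenever $m>1/(1-\varepsilon)$, $r\le c_\varepsilon k$ and $\nu\le c_\varepsilon\log m$.*

*(b) $\Gamma_{\rm sym}\to1$ as $\nu\to0$, uniformly in the other parameters.*

*(c) If $r\le ck$, then $\Gamma_2\ge c/(1+\nu)$.*

*(d) Let $\delta=0$. For each $a>0$ there is $C_a$ such that $r_m(\varepsilon)\ge\varepsilon^{a-1}\sqrt k$ for all sufficiently small $\varepsilon$ and all $k,m\ge\varepsilon^{-C_a}$.*

**Proof** Parts (c) and (d) are proved in Appendix B.

(a) Constants in this part may depend on $\varepsilon$. Choose a prime $q$ and an integer $H$ such that

$$\gamma_0:=1-\frac1q-\sqrt{\frac{\log(eqH)}{2H}}>\varepsilon.$$

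For $D\ge2$ put $h=HD$. Choosing columns greedily (Varshamov, 1957) gives a matrix over $\mathbb F_q$ with $h$ columns, any $D-1$ of them independent, whose row space $\mathcal C$ satisfies

$$|\mathcal C|\le q\sum_{j\le D-2}\binom{h-1}j(q-1)^j\le(eqH)^D.$$

Use the $N=qh$ labels $(t,v)\in[h]\times\mathbb F_q$, and identify a word $y\in\mathbb F_q^h$ with the set $\{(t,y_t):t\in[h]\}$. Let $\mu$ be uniform on $\mathcal C$ and $\tilde\mu$ uniform on $\mathbb F_q^h$. They agree on polynomials of degree less than $D$.

The actions are the codewords, and action $y$ has loss $\mathbf 1\{y_t\ne v\}$ on label $(t,v)$. Under $\mu$ we have $\Lambda=0$. Under $\tilde\mu$, Hoeffding's maximal inequality gives $\mathbb E\Lambda\ge\gamma_0h$. Hence $\gamma\ge\gamma_0$.

Fix $\theta\le1/2$ with $3\theta^2<\gamma_0-\varepsilon$. Then $Q$ is a constant. Take $D=\lceil4Q^9(1+\nu)\rceil$. Since $1+\nu\le2r$, condition (5) holds when $r/k$ is small. This proves $\Gamma_m>\varepsilon$ using at most $e^{C(1+\nu)}$ actions, which suffices if $\log m\ge2C$ and $\nu\le(\log m)/(2C)$.

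If $\log m<2C$, we may assume that $\nu$ is as small as we wish. Let $N$ be the least integer exceeding $1/(1-\varepsilon)$, and let $D=2$. Let $\mu$ be uniform on singletons. Let $\tilde\mu$ give the full set mass $1/N$ and the empty set the rest. The 0–1 loss has $\gamma=1-1/N>\varepsilon$. Choose $\theta\le1/2$ with $3\theta^2<\gamma-\varepsilon$. Since $1\le r\le\nu k$, condition (5) holds for small $\nu$.

(b) For small $\nu$, use Lemma 8 with

$$K=\lceil\log(1/\nu)\rceil,\qquad W=\Big\lfloor\frac1{180K\nu}\Big\rfloor,\qquad d=\lceil2\beta\rceil,\qquad b=k-1.$$

Since $d\le3\beta\le3r$, both of its size conditions hold for $t\le r$. Put $\xi=\|\kappa\|/2\le18/K$ and define the probability measures

$$\lambda_0=\frac{\langle0\rangle+\kappa^+}{1+\xi},\qquad\lambda_1=\frac{\langle1\rangle+\kappa^-}{1+\xi}. \tag{6}$$

In experiment $E_j$, draw $w\sim\lambda_j$ and output a list containing the true class and $Ww$ other classes chosen uniformly.

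We have $\lambda_1-\lambda_0=\psi/(1+\xi)$. By Lemma 8 the relevant marginals are equal if $\beta=r$, and otherwise differ by at most $3e^{-d}\le3\delta^2\le\delta$. So $E_0$ and $E_1$ are $(r,\delta)$-close.

As $\nu\to0$, both $K$ and $W$ tend to infinity. With probability tending to one, the list has size $1$ in $E_0$ and size $1+W$ in $E_1$. Under the uniform prior, the two 0–1 risks tend to $0$ and $1$. ■

### 5.3. The threshold

**Proof of Theorem 1** Let $R=\sqrt{k\log m}+k\log m/\log(1/\delta)$. If $r\ge AR$ with $A\ge1$, then $\nu\ge A\log m$. For large $A$, Theorem 7 gives $\Gamma_m\le\varepsilon$. Also $r=k$ always suffices, because $\delta\le\varepsilon$.

Conversely, if $r\le c\min\{k,R\}$ with $c\le1/2$, then $\nu\le2c\log m$. For small $c$, Theorem 10(a) gives $\Gamma_m>\varepsilon$. The symmetric case follows in the same way from Theorems 7 and 10(b), with $1$ in place of $\log m$. ■

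The remaining bounds describe the dependence on accuracy. For $\delta=0$, fixed $m$ and small $\varepsilon$, they give $r_m(\varepsilon)\asymp\min\{k,\sqrt{k/\varepsilon}\}$. For general $m$ they give $r_m(\varepsilon)\le C\sqrt{k\log m}/\varepsilon$, and part (d) shows that the exponent of $\varepsilon$ cannot be improved.

## 6. Examples

Table 1 lists the thresholds for large $k$ and a fixed accuracy $\varepsilon<1/2$.

| Divergence | Loss | Order of $r$ needed |
|---|---|---|
| Variational | 0–1 | $\sqrt k+k/\log(1/\delta)$ |
| Triangular | Square | $\sqrt k+k/\log(1/\delta)$ |
| Jensen–Shannon | Log | $\sqrt k+k/\log(1/\delta)$ |
| Worst two-action divergence | $k\times2$ cost matrix | $\sqrt k+k/\log(1/\delta)$ |
| Worst cost-sensitive divergence | $k\times k$ cost matrix | $\sqrt{k\log k}+k\log k/\log(1/\delta)$ |
| Worst divergence of a bounded loss | Arbitrary | $k$ |

*Table 1: The number of classes that must be compared at a time.*

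**Variational and Triangular Divergences** Their point-wise risks, $1-\max_i\eta_i$ and $\frac12(1-\sum_i\eta_i^2)$, are symmetric, so Theorem 7 applies. On a posterior that is uniform on a list, the second is half the first. The experiments (6) thus give the lower bound for both.

**Jensen–Shannon Divergence** This is the mutual information between the class and the observation. Its loss is unbounded, so it needs a separate argument. Let $\Gamma_{\rm JS}$ be the supremum of the difference in mutual information over all priors and $(r,\delta)$-close pairs.

**Theorem 11** *We have $\Gamma_{\rm JS}\le C\nu^{-1/3}$. For $\nu\le c$,*

$$\log\frac1\nu-\log\log\frac1\nu-C\ \le\ \Gamma_{\rm JS}\ \le\ \log\frac1\nu+C.$$

**Proof** First consider the conditional entropy of a binary function of the class, given the observation. Restrict the binary log loss to the predictions $1/m,\dots,(m-1)/m$. The loss is then at most $\log m$. Its Bayes risk increases by at most $2/m$, since $\mathrm{KL}\le\chi^2$. Theorem 7 with $m=\lceil\nu\rceil+1$ shows that the two conditional entropies differ by at most $\min\{\log2,C\nu^{-1/3}\}$.

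Now halve the set of classes recursively, stopping at sets of size at most $r$. A set that is split at depth $t$ has at most $2^{1-t}k$ elements, so its own value of $\nu$ is at least $2^{t-1}\nu$. By the chain rule, the splits contribute a total difference of at most

$$\sum_{t\ge0}\min\{\log2,\ C(2^t\nu)^{-1/3}\}.$$

On the final sets, restrict the log loss to predictions with all coordinates at least $\delta/k$. This increases its Bayes risk by at most $2\delta$. These sets therefore contribute at most $\delta(2+\log(k/\delta))\le C/\beta$, and nothing if $\delta=0$. Both upper bounds follow.

For the lower bound use (6) with the uniform prior. The conditional entropies differ by

$$\frac1{1+\xi}\Big[\log(1+W)-\int\log(1+Ww)\,d\kappa\Big].$$

The integral is at most $18\log(1+WK)/K\le18$, and $\xi\log(1+W)\le18$. The difference is therefore at least $\log(1+W)-36$. Finally, $1+W\ge1/(180K\nu)$. ■

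A single $r$-class problem carries at most $\log r$ nats. By Theorem 11, the $r$-class problems together determine the information to within $\log k-2\log r+O(1)$ when $\delta=0$ and $r\le\sqrt k$. The coefficient $2$ is optimal.

## 7. Conclusions

Multidistribution divergences are approximately determined by comparisons among far fewer than $k$ distributions. With exact knowledge of the subexperiments, the necessary size is of order $\sqrt k$ for symmetric bounded losses and for mutual information, and $\min\{k,\sqrt{k\log m}\}$ for general $m$-action losses. With precision $k^{-O(1)}$, the symmetric threshold becomes $k/\log k$.

Two points remain open. We have not tried to optimise the restriction $\delta\le k^{-7}$. We have also not determined the joint dependence on $m$ and $\varepsilon$ between the regimes of Theorem 10(c) and (d).

## Appendix A. Proofs

**Proof of Lemma 2** Put $j=n+2$. Let $\lambda$ be a sum of $2j+1$ independent variables uniform on $[24,25]$, and given $\lambda$ let $Z$ be Poisson with mean $\lambda$. Then $\lambda\le175n$, and

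$$\Pr(Z\ge u)\le\mathbb E\binom Zu=\frac{\mathbb E\lambda^u}{u!}\le\frac{(175n)^u}{u!}.$$

For $|y|<1$ put $s=1/(1-y)$, so that $\operatorname{Re}s>1/2$. Summing first over $w$ gives

$$\sum_{w\ge0}\chi_wy^w=s\sum_{u\ge0}\Pr(Z\ge u)(1-s)^u=1+(s-1)\,\mathbb Ee^{-\lambda s}.$$

Hence

$$F(y):=\sum_{w\ge1}\chi_wy^w=ys\Big(\frac{e^{-24s}(1-e^{-s})}{s}\Big)^{2j+1}.$$

The right side is holomorphic for all $y\ne1$.

Fix $|y|<1$ and consider the disc $|y'-y|\le1/(16|s|^2)$. On it $|y'|\le2$, and $s'=1/(1-y')$ satisfies $\frac89|s|\le|s'|\le\frac87|s|$. Thus $|s'-s|=|y'-y||s||s'|\le1/4$, and so $\operatorname{Re}s'\ge1/4$. Cauchy's estimate gives

$$\frac1{j!}\Big|\frac{d^j}{dy^j}\big(y^jF(y)\big)\Big|\le(16|s|^2)^j\,2^{j+1}(2e^{-6})^{2j+1}\Big(\frac2{|s|}\Big)^{2j}=4e^{-6}(512e^{-12})^j\le256^{-j}.$$

The function on the left has Taylor coefficients $\binom{w+j}j\chi_w$ for $w\ge1$. They are therefore at most $256^{-j}$ in absolute value. Since

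$$\binom{w+n+1}n\Big/\binom{w+j}j=\frac{(n+1)(n+2)}{(w+1)(w+n+2)}\le\frac{j^2}{(w+1)^2},$$

the required sum is at most $j^2256^{-j}\le64^{-n}$. ■

**Proof of Lemma 4** Let $H(\eta)=\sum_yh(y)\prod_t\eta_{y_t}$. On the simplex,

$$|H|\le1,\qquad\|\nabla H\|_\infty\le M,\qquad|v^\top\nabla^2H\,v|\le M^2\|v\|_1^2\le M^2r\|v\|_2^2.$$

So $V^+(\eta)=M^2r\|\eta\|_2^2/2$ and $V^-=V^++H$ are convex there. Take the simplex as action set and define

$$\ell^\pm(i,a)=\frac12-\frac{V^\pm(a)+\nabla V^\pm(a)^\top(\mathbf e_i-a)}{12M^2r}.$$

The numerator is at most $6M^2r$ in absolute value, so these losses lie in $[0,1]$. A differentiable convex function is the maximum of its tangents. Hence $\underline L_{\ell^\pm}=\frac12-V^\pm/(12M^2r)$, as required. ■

**Proof of Lemma 8** Let $w_j=K(1+j^2)$ for $0\le j\le d$. Let $\alpha_j$ be the value at $1$ of the $j$th Lagrange basis polynomial for these nodes. With $u=1-1/K$,

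$$\alpha_j=\prod_{0\le i\le d,\ i\ne j}\frac{i^2+u}{i^2-j^2}.$$

We have $\prod_{i\ge1}(1+i^{-2})<4$. For $j\ge1$ we also have

$$\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le2.$$

Thus $|\alpha_0|\le4$ and $|\alpha_j|\le8/j^2$, so $\sum_j|\alpha_j|\le18$. Set

$$\kappa=\sum_j\alpha_j\,\frac{\langle w_j\rangle-\langle0\rangle}{w_j}.$$

It has the stated bounds, and $\|\psi\|\le3$. If $G$ is a polynomial of degree at most $d$, interpolating $(G(w)-G(0))/w$ shows that $\int G\,d\psi=0$.

Every signed measure $\sigma$ on $\{0,1\}^t$ has the expansion

$$\sigma=\sum_{J\subseteq[t]}\Big(\int\prod_{j\in J}x_j\,d\sigma\Big)\bigotimes_{j\in J}\big(\langle1\rangle-\langle0\rangle\big)\bigotimes_{j\notin J}\langle0\rangle, \tag{7}$$

as one checks on point masses. For the marginal in the lemma, the coefficient of a set of size $s$ is $\int\binom{Ww}s\big/\binom bs\,d\psi$. It vanishes for $s\le d$, and its absolute value is always at most $3(2WKd^2/b)^s$. The marginal is therefore zero if $t\le d$. If $30WKdt\le b$, its norm is at most

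$$3\sum_{s>d}\binom ts\Big(\frac{4WKd^2}b\Big)^s\le3\sum_{s>d}\Big(\frac{4eWKdt}{b}\Big)^s\le3e^{-d}.\qquad■$$

**Proof of Lemma 9** Put

$$b=\lfloor k/N\rfloor,\qquad K=\lceil36Q^4\rceil,\qquad d=\lceil4\log Q+5\beta/D\rceil.$$

Condition (5) implies $k\ge Q^8N(1+\beta/D)(1+r/D)$. Since $Q\ge400$, $d\le Q(1+\beta/D)$ and $\beta\le r$, it follows that

$$b\ge120Kd\,(d+r/D).$$

So Lemma 8 applies with $W=1$ and any $t\le4r/D$.

Assign a block of $b$ classes to each label, and label leftover classes arbitrarily. A measure on count vectors $x\in\{0,\dots,b\}^N$ gives a measure on lists: choose $x_j$ classes uniformly from block $j$, independently across blocks.

Expand $\mu-\tilde\mu$ by (7). Only sets of size $s\ge D$ occur, with coefficients in $[-1,1]$. Substitute $\langle1\rangle-\langle0\rangle=\psi+\kappa$ and multiply out. This gives at most $\binom Ns2^s\le(2eN/D)^s$ terms of size $s$. Let $\sigma_\kappa$ collect the terms with more than $s/2$ factors $\kappa$, and let $\sigma_\psi$ collect the rest.

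*The measure $\sigma_\kappa$ is small.* Each factor satisfies $\int w\,d|\cdot|\le19$. We also have $\|\psi\|\le3$ and $\|\kappa\|\le Q^{-4}$. After any one factor is removed from a term of $\sigma_\kappa$, at least $\lfloor s/2\rfloor\ge s/4$ factors $\kappa$ remain. Using $19s\,3^{s/2}\le14^s$ for $s\ge2$, we obtain

$$\int|x|\,d|\sigma_\kappa|\le\sum_{s\ge D}\Big(\frac{28eN}{DQ}\Big)^s\le\sum_{s\ge D}(\theta/2)^s\le\theta^D. \tag{8}$$

*The measure $\sigma_\psi$ has small marginals.* Let $|S|\le r$. At most $D/4$ blocks meet $S$ in more than $4r/D$ elements. Every term of $\sigma_\psi$ therefore has at least $s/4$ factors $\psi$ in the other blocks. If $\beta=r$, then $d\ge4r/D$ and the marginal on $S$ vanishes. Otherwise $e^{-d}\le Q^{-4}\delta^{5/D}$, and its norm is at most

$$\sum_{s\ge D}\Big(\frac{6eN}{D}e^{-d/4}\Big)^s\le\theta^D\delta^{5/4}\le\frac{\theta^D\delta}k. \tag{9}$$

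Its marginal on a single class always vanishes, since each term has a factor $\psi$ and $d\ge1$.

*The experiments.* Let $\sigma_0$ give mass $\theta^D/k$ to every singleton list, and put

$$\mu'=\mu+\sigma_\kappa^-+\sigma_0,\qquad\tilde\mu'=\tilde\mu+\sigma_\kappa^++\sigma_0.$$

These are nonnegative measures with difference $\sigma_\psi$. They have the same inclusion masses $q_i$, and $q_i\ge\theta^D/k$. By (9), their list experiments are $(r,\delta)$-close.

Give each class the loss of its label, and use the prior $\pi_i\propto q_i$. The two Bayes risks differ by $|\int\Lambda\,d\sigma_\psi|/\sum_iq_i$. Since $0\le\Lambda(x)\le|x|$, inequality (8) shows that this is at least

$$\frac{\gamma\bar x-\theta^D}{\bar x+2\theta^D}\ge\gamma-3\theta^D.\qquad■$$

## Appendix B. Examples

Both examples use linear programming duality in the following form. Suppose the best uniform approximation to a function on a finite set, by polynomials of degree less than $D$, has error $e_0$. Then there are two probability measures that agree on those polynomials and whose integrals of the function differ by $2e_0$.

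**Two actions: proof of Theorem 10(c)** Paturi (1992) proved that approximating majority on $h-1$ bits to within $1/3$ requires degree at least $ch$. Let $h$ be even and $D=\lceil ch\rceil$.

If a polynomial $G$ approximates $\min\{w,h/2\}$ to within $1/6$ on $\{0,\dots,h\}$, then $G(w+1)-G(w)$ approximates $\mathbf 1\{w<h/2\}$ to within $1/3$ on $\{0,\dots,h-1\}$. So no such $G$ has degree less than $D$. By duality, there are two laws for $w$ with equal moments of degree less than $D$ whose means of $\min\{w,h/2\}$ differ by at least $1/3$.

Use $N=2h$ labels. A list contains $w$ uniformly chosen labels from the first half and every label from the second half. One action has loss $1$ on the first half and $0$ on the second. The other has losses $0$ and $1/2$. Then $\Lambda=\min\{w,h/2\}$, and $\gamma\ge1/(6h)$.

Take $\theta=1/2$, so that $Q$ is bounded. Let $h$ be the least even integer above $C(1+\nu)$. For large $C$ we have $3\cdot2^{-D}\le1/(12h)$, and (5) holds when $r/k$ is small. Lemma 9 gives $\Gamma_2\ge1/(12h)$. ■

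**Many actions: proof of Theorem 10(d)** We use the following theorem of Sherstov (2022). For each $a>0$ there is $u$ such that, for all large $M$, some DNF formula $F\colon\{\pm1\}^M\to\{0,1\}$ with at most $u$ literals per term cannot be approximated to within $1/3$ in degree less than $D=\lceil M^{1-a}\rceil$.

Take $a<1/100$. Duality gives laws $\lambda,\tilde\lambda$ that agree on polynomials of degree less than $D$ and satisfy $\int F\,d(\lambda-\tilde\lambda)\ge2/3$.

Put $\rho=M^{-1/2-a}$ and $h=\lceil M^{1+3a}\rceil$. Let $G_1,\dots,G_h$ be independent uniform vectors in $\{\pm1\}^M$. For $z\in\{\pm1\}^M$, define a signed measure of total mass one on $\{\pm1\}^h$ by

$$K_z(y)=\prod_{t=1}^h\frac{1+y_t\,\rho\,G_t^\top z}2.$$

The $K_z$-integral of a polynomial of degree less than $D$ is a polynomial of degree less than $D$ in $z$. Therefore $\sigma=\int K_z\,d(\lambda-\tilde\lambda)(z)$ annihilates all such polynomials.

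Let $K'_z$ be the probability measure obtained by clipping each $\rho G_t^\top z$ to $[-1,1]$. Clipping changes this number by at most $M$, and it occurs with probability at most $2e^{-M^{2a}/2}$. By independence,

$$\mathbb E_G\|K_z-K'_z\|\le\big(1+2Me^{-M^{2a}/2}\big)^h-1.$$

This decays faster than every power of $M$.

Put $\hat z=(\rho h)^{-1}\sum_ty_tG_t$. Under the joint law of $G$ and $y\sim K'_z$, the summands are independent and $\mathbb E\hat z_i=z_i+o(1)$. Since $\rho^2h\ge M^a$, Hoeffding's inequality gives $\|\hat z-z\|_\infty\le1/(10u)$, again outside an event whose probability decays faster than every power of $M$.

For a term requiring $z_i=s_i$ for all $i\in J$, form the affine function

$$1+\sum_{i\in J}(s_i\hat z_i-1).$$

Let $V(y)$ be the maximum of these functions and zero. On the event above, $|V-F(z)|\le1/10$. Everywhere, $|V|\le2u/\rho$. It follows that

$$\mathbb E_G\int V\,d\sigma\ge\tfrac23-\tfrac15-o(1),\qquad\mathbb E_G\|\sigma\|\le2+o(1).$$

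Fix $G$ with $\int V\,d\sigma>\|\sigma\|/10$. Let $\mu,\tilde\mu$ be the normalised positive and negative parts of $\sigma$. They agree on polynomials of degree less than $D$, and $\int V\,d(\mu-\tilde\mu)>1/5$.

Identify $y$ with the list $\{(t,y_t):t\in[h]\}$ on $N=2h$ labels. Each affine function in $V$ can be written as $\sum_tv(t,y_t)$ with $|v|\le v_0:=2u/(\rho h)$. Make it an action with loss $\frac12-v/(2v_0)$. There are at most $(2M+1)^u+1$ actions, and $\Lambda=h/2-V/(2v_0)$. Hence $\gamma\ge\rho/(20u)$.

With $\theta=1/2$ we have $Q\le M^{5a}$ for large $M$. Since $\delta=0$ we have $\nu k=r^2$, so (5) holds whenever

$$k\ge M^3,\qquad r\le\sqrt k\,M^{1/2-24a}.$$

Lemma 9 then gives $\Gamma_m>M^{-1/2-2a}$ for large $M$ and all $m\ge(2M+1)^u+1$. Taking $M=\lfloor\varepsilon^{-1/(1/2+2a)}\rfloor$ yields

$$r_m(\varepsilon)\ge\tfrac12\sqrt k\;\varepsilon^{-(1-48a)/(1+4a)}$$

for small $\varepsilon$ and $k,m\ge\varepsilon^{-C_a}$. Since $a$ can be arbitrarily small, the claim follows. ■
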